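\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calo}{\mathcal{O}}
\newcommand{\calv}{\mathcal{V}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Greedy Kaczmarz methods for $AXB=C$ can be exponentially slower than randomized and cyclic ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The linear convergence bounds that favor greedy row selection say little about severely ill-conditioned equations. We compare selection rules in that regime. Fix the relaxation parameter, let $\|B\|=1$, and consider the best constant $\Gamma$ such that $\|X^k-X_*\|_F^2\le\Gamma\,\|Y\|_1^2/k$ for every $A$ with $m$ unit rows and every solution $X_*=A^TYB^T$. For randomized selection (in expectation) and for cyclic selection, $\Gamma$ is polynomial in $m$. We prove that $\Gamma=2^{\Theta(m)}$ for every fixed $B$ and every greedy rule with a fixed parameter $\theta>0$. This includes the Gauss--Southwell method on convex quadratics. If $B$ may vary, $\Gamma$ is still finite, and for the maximal residual rule it is doubly exponential, $2^{2^{\Theta(m)}}$. For fixed $B$ we also obtain exponential upper and lower bounds for the attainable accuracy with noisy data and, for the unrelaxed maximal residual rule, for the growth of the residual. The lower bounds are worst-case constructions, and the gap in iteration counts appears at exponentially small tolerances.
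\end{abstract}

\noindent{\bf Keywords:} greedy Kaczmarz methods, linear matrix equation, Gauss--Southwell rule, source condition, growth factor, regularization

\noindent{\bf MSC Classification:} 15A24, 65F10, 65F22

\section{Introduction}\label{s1}

Let $A\in\R^{m\times p}$, $B\in\R^{q\times n}$, and $C\in\R^{m\times n}$ be such that the matrix equation
\begin{equation}\label{axb}
AXB=C
\end{equation}
is solvable, and let $X_*=A^+CB^+$ be its solution of least norm. In color image restoration, $A$ blurs each channel and a $3\times3$ matrix $B$ mixes the channels. We scale \eqref{axb} so that the rows of $A$ have norm one and $\|B\|=1$. A block Kaczmarz method starts from $X^0=0$ and repeats the rank-one update
\begin{equation}\label{step}
X^{k+1}=X^k+\alpha\,A_{i_k,:}^T\,(C_{i_k,:}-A_{i_k,:}X^kB)\,B^T,\qquad 0<\alpha<2 .
\end{equation}

Wang, Liu, Qu, and Hochstenbach \cite{WLQH} compare five ways to choose $i_k$: cyclically (BK), at random (RBK, from \cite{XBL}), and by three greedy rules (GRBK, RGRBK, MWRBK). Their convergence factors for the greedy rules are at least as good as the factor $1-\alpha(2-\alpha)\,\sigma_{\min}^2(A)\,\sigma_{\min}^2(B)/m$ for RBK, and they recommend the maximal residual rule MWRBK. In restoration problems, however, $\sigma_{\min}(A)$ is tiny, and the iteration is stopped long before such a factor takes effect. Indeed, the iteration counts in \cite{WLQH} do not follow the condition number. We ask whether greedy selection keeps its advantage in this regime, and also for noisy data, a case left open in \cite{WLQH}.

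In the theory of ill-posed problems, a \emph{source condition} takes the place of a bound on $\sigma_{\min}$ \cite{EHN}. We write
\begin{equation}\label{source}
X_*=A^TYB^T,\qquad \|Y\|_1:=\textstyle\sum_i\|Y_{i,:}\| .
\end{equation}
For a given rule and a given $\alpha$, let $\Gamma(m,B)$ be the smallest constant such that
\begin{equation}\label{gamma}
\E\,\|X^k-X_*\|_F^2\le\Gamma(m,B)\,\frac{\|Y\|_1^2}{k}
\end{equation}
for all $A$ with $m$ unit rows, all $Y$, and all $k\ge1$. Put $\Gamma(m)=\sup_B\Gamma(m,B)$. No condition number enters these quantities. For greedy rules it is not obvious that they are finite.

\medskip
\noindent{\bf Related work.}
For linear systems, randomized selection is analyzed in \cite{SV}, the maximal residual rule in \cite{Mc}, and the greedy randomized rules in \cite{BW1,BW2}. Nutini et al.\ \cite{Nu1,Nu2} show that the linear rate bounds of greedy rules are at least as good as those of random rules, for coordinate descent and for the Kaczmarz method. Bounds of type \eqref{gamma} with a polynomial constant are known for randomized coordinate descent \cite{Nes,LX}. For cyclic selection we refer to \cite{Swa,YD}.

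For the residual of the last iterate, Derezi\'nski and Dong \cite{DD} show that its mean square decays like $1/k$ under random selection. For greedy selection, Tsipory et al.\ \cite{Tsi} prove the order $k^{-1/3}$. The analysis of Polyak's step by Zamani and Glineur \cite{ZG}, applied to $\|Ax-b\|_\infty$, gives $k^{-1/2}$. These bounds do not depend on the dimension.

\medskip
\noindent{\bf Some connections with other methods.}
For $B=1$ and $\alpha=1$, MWRBK is the Gauss--Southwell method for $AA^T$. It is also matching pursuit with the rows of $A$ as dictionary. DeVore and Temlyakov \cite{DT} bound the error of matching pursuit by tracking the $\ell^1$ norm of the coefficients, and Lemma~\ref{growth} starts from their idea. The order $1/k$ for the squared error holds under small cumulative coherence \cite{Liv}, but it fails for general infinite dictionaries \cite{LT}. Klusowski and Siegel \cite{KS} determine the sharp exponent. Their example brings in a new dictionary element at every step, so that $m\ge k$. The bound $m/k$ for random selection is then void, and no comparison of the rules follows.

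Our first example has the triangular pattern of Kahan's matrix \cite{Kah}. Similar patterns cause the exponential factors in Gaussian elimination with partial pivoting \cite{Wil} and in greedy reduced bases \cite{Bin}.

\medskip
\noindent{\bf Our contributions.}
We determine the order of $\log\Gamma(m,B)$ for all three greedy rules, and the order of $\log\log\Gamma(m)$ for MWRBK; see Table~\ref{overview}. The ranking suggested by the linear bounds is reversed. For the classical maximal residual method, $\Gamma(m,1)$ grows at least like $\gamma^m$ for every $\gamma<\frac32$. The doubly exponential constant is specific to matrix equations. All columns of $X$ share one row sequence, so one column can impose rows that are very unfavorable for the next.

\begin{table}[htb]
\centering
\caption{Worst-case constants in \eqref{gamma} for fixed $\alpha\in(0,2)$ and $\theta\in(0,1]$.}\label{overview}
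\smallskip
\begin{tabular}{llll}
\hline\rule{0pt}{2.6ex}%
Method & $\Gamma(m,B)$, $B$ fixed & $\Gamma(m)$ & Result\\ \hline\rule{0pt}{2.8ex}%
RBK & $\calo(m)$ & $\calo(m)$ & Prop.~\ref{base}\\[1mm]
BK & $\calo(m^4)$ & $\calo(m^4)$ & Prop.~\ref{base}\\[1mm]
GRBK, RGRBK & $2^{\Theta(m)}$ & at most $2^{2^{\calo(m)}}$ & Thms.~\ref{up1}, \ref{up2}, \ref{low1}\\[1mm]
MWRBK & $2^{\Theta(m)}$ & $2^{2^{\Theta(m)}}$ & Thms.~\ref{up1}, \ref{up2}, \ref{low1}, \ref{low2}\\ \hline
\end{tabular}
\end{table}

We prove two companion results, in which $d$ is the product of the ranks of $A$ and $B$. First, the maximal residual of a greedy method never grows by more than a factor $2^{\calo(d)}$. For MWRBK with $\alpha=1$ it can grow by almost $2^{m/2}$. Second, with noise of level $\delta$, the discrepancy principle yields a squared error of at most $2^{\calo(d)}\|Y\|_1\delta$. No stopping rule avoids an exponential factor, whereas $\calo(\sqrt m)$ suffices for RBK.

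Section~\ref{s2} fixes notation and treats RBK and BK. Section~\ref{s3} contains the upper bounds and Section~\ref{s4} the examples. Noisy data are the subject of Section~\ref{s5}, and Section~\ref{s6} concludes.

\section{Notations and preliminaries}\label{s2}

We write $\|\cdot\|$ for the 2-norm, $\ip{\cdot}{\cdot}$ for the Frobenius inner product, $r(A)$ for the rank, and $e_i$ for the $i$th unit vector. Algorithm~\ref{alg} describes the greedy methods.

\begin{algorithm}
\caption{A $\theta$-greedy block Kaczmarz method}\label{alg}
\begin{algorithmic}[1]
\State {\bf Input:} $\alpha\in(0,2)$, $\theta\in(0,1]$; set $X^0=0$
\For{$k=0,1,2,\dots$}
\State Form $R^k=C-AX^kB$
\State Take any $i_k$ with $\|R^k_{i_k,:}\|^2\ge\theta\,\max_i\|R^k_{i,:}\|^2$
\State Set $X^{k+1}=X^k+\alpha\,A_{i_k,:}^TR^k_{i_k,:}B^T$
\EndFor
\end{algorithmic}
\end{algorithm}

We call any sequence produced in this way a \emph{$\theta$-greedy run}. Every realization of RGRBK with parameter $\theta$ is such a run. GRBK corresponds to $\theta=\frac12$ and MWRBK to $\theta=1$. Both our upper and our lower bounds hold for every run. Throughout,
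\[
g=\alpha(2-\alpha),\qquad \lambda=(2-\alpha)\sqrt\theta\in(0,2),\qquad d=r(A)\,r(B).
\]

Put $E^k=X_*-X^k$ and $\rho_k=\|R^k_{i_k,:}\|$. For any choice of rows,
\begin{equation}\label{Yk}
E^k=A^TY^kB^T,\qquad Y^0=Y,\quad Y^{k+1}=Y^k-\alpha\,e_{i_k}R^k_{i_k,:}\,.
\end{equation}
Thus the errors lie in the $d$-dimensional space $\calv=\{A^TUB^T:U\in\R^{m\times n}\}$. On this space $\tau(E)=\max_i\|A_{i,:}EB\|$ is a norm, and we abbreviate $\tau_k=\tau(E^k)$. For all $U$,
\begin{equation}\label{dual}
|\ip{A^TUB^T}{E}|\le\|U\|_1\,\tau(E).
\end{equation}
Expanding the square gives, for every $Z\in\calv$,
\begin{equation}\label{fejer}
\|E^k-Z\|_F^2-\|E^{k+1}-Z\|_F^2\ge\alpha\rho_k\big((2-\alpha)\rho_k-2\tau(Z)\big).
\end{equation}
In particular,
\begin{equation}\label{dec}
\|E^k\|_F^2-\|E^{k+1}\|_F^2\ge g\,\rho_k^2 .
\end{equation}
In a $\theta$-greedy run $\rho_k^2\ge\theta\tau_k^2$, so $E^k\to0$ linearly. If moreover $\|E^j\|_F^2\le b\,\tau_j$ for all $j<k$, then each of the first $k$ steps increases $\|E^j\|_F^{-2}$ by at least $g\theta/b^2$. Hence
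\begin{equation}\label{rec}
\|E^k\|_F^2\le b^2/(g\theta k).
\end{equation}
We also use that unit vectors with a strictly diagonally dominant Gram matrix are linearly independent.

The next proposition is our benchmark. Its two arguments are known; cf.~\cite{Nes,LX} and \cite{Swa}.

\begin{proposition}\label{base}
For RBK, $\E\|E^k\|_F^2\le m\|Y\|_1^2/(g(k+1))$. For BK with any ordering of the rows, $\|E^k\|_F^2\le80\,m^4\|Y\|_1^2/(g(2-\alpha)k)$.
\end{proposition}

\begin{proof}
For RBK the index $i_k$ is uniform, and \eqref{Yk} gives
\[
\E\|Y^{k+1}\|_F^2=\E\|Y^k\|_F^2-\tfrac{2\alpha}{m}\,\E\|E^k\|_F^2+\alpha^2\,\E\rho_k^2 .
\]
We sum over $k$ and use $g\sum\rho_k^2\le\|E^0\|_F^2\le\|Y\|_1^2$. This yields $\sum_k\E\|E^k\|_F^2\le m\|Y\|_1^2/g$, and the terms are nonincreasing.

For BK, a singular value decomposition of $B$ splits the iteration. A singular value $s$ of $B$ gives a vector iteration with relaxation $\omega=\alpha s^2$ and initial error $sA^Ty_s$, where $\sum_s\|y_s\|^2\le\|Y\|_F^2$. Let $Q$ be the error matrix of one sweep, and let $z$ collect the $m$ residuals met in a sweep that starts from the error $x\in\mathbb C^p$. With $L$ the strictly lower triangular part of $AA^T$,
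\[
x-Qx=\omega A^Tz,\qquad Ax=(I+\omega L)z,\qquad\|x\|^2-\|Qx\|^2=\omega(2-\omega)\|z\|^2,
\]
and $\|I+\omega L\|\le2m$. So every $w$ in the numerical range of $Q$ satisfies $|1-w|\le4m(1-|w|)/(2-\omega)$. By \cite{CP}, the norm of a polynomial in $Q$ is at most $1+\sqrt2$ times its maximal modulus on the numerical range. Hence $\|(I-Q)Q^N\|\le10m/((2-\omega)(N+1))$, and
\[
\omega(2-\omega)\|AQ^N\|^2\le8m^2\,\|(I-Q)Q^N\|\le\frac{80\,m^3}{(2-\omega)(N+1)} .
\]
The matrix $Q^T$ describes the reversed sweep, so the same bound holds for $\|Q^NA^T\|$. Take $N=\lfloor k/m\rfloor$ and sum over $s$.
\end{proof}

\section{Greedy block Kaczmarz methods and their convergence}\label{s3}

\subsection{The error for $B$ of small rank}

By \eqref{dual} and \eqref{rec}, it is enough to bound $\|Y^k\|_1$. This norm can only grow quickly while \eqref{dual} is nearly an equality. Errors of very different size with this property are almost orthogonal, so there are few of them.

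\begin{lemma}\label{growth}
Let $E^k=A^TY^kB^T$ for $0\le k\le N$, with $E^k\ne0$ for $k<N$, and put $a_k=\|E^k\|_F^2$. Suppose that $\|Y^k\|_1\le b_k$, where $b_k$ is nondecreasing, and that
\[
a_k-a_{k+1}\ge\mu\,\tau(E^k)\,(b_{k+1}-b_k),\qquad k<N,
\]
for some $\mu>0$. Then $b_N\le e^{14d/\mu}\,b_0$.
\end{lemma}

\begin{proof}
By \eqref{dual}, $\chi_k:=a_k/(b_k\tau_k)$ lies in $(0,1]$. The hypothesis gives
\begin{equation}\label{logb}
\log\frac{b_N}{b_0}\le\sum_{k<N}\frac{b_{k+1}-b_k}{b_k}\le\frac1\mu\sum_{k<N}\chi_k\,\frac{a_k-a_{k+1}}{a_k}.
\end{equation}
For an integer $h\ge1$, let $I_h=\{k<N:2^{-h}<\chi_k\le2^{1-h}\}$. Let $k_1$ be the first element of $I_h$. As long as possible, let $k_{s+1}$ be the first $k\in I_h$ with $a_k\le4^{-h-2}a_{k_s}$. For $s<t$,
\[
\frac{|\ip{E^{k_s}}{E^{k_t}}|}{\sqrt{a_{k_s}a_{k_t}}}\le\frac{b_{k_t}\tau_{k_t}}{\sqrt{a_{k_s}a_{k_t}}}\le2^h\sqrt{\frac{a_{k_t}}{a_{k_s}}}\le4^{s-t}.
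\]
Since $2\sum_{i\ge1}4^{-i}<1$, the matrices $E^{k_s}$ are linearly independent. Thus the indices $k_s$ cut $I_h$ into at most $d$ groups.

Within a group, $a_k$ varies by at most a factor $4^{h+2}$. We bound $(a_k-a_{k+1})/a_k$ by $1$ for the last index of the group and by $\log(a_k/a_{k+1})$ for the others. The last sum in \eqref{logb} is then at most
\[
d\sum_{h\ge1}2^{1-h}\big((h+2)\log4+1\big)=(8\log4+2)\,d<14\,d.\qedhere
\]
\end{proof}

\begin{theorem}\label{up1}
Every $\theta$-greedy run satisfies, for all $k\ge1$,
\[
\|Y^k\|_1\le e^{14d/\lambda}\,\|Y\|_1,\qquad\|E^k\|_F^2\le\frac{e^{28d/\lambda}}{g\theta}\cdot\frac{\|Y\|_1^2}{k}.
\]
\end{theorem}

\begin{proof}
Let $b_k=\|Y\|_1+\alpha\sum_{j<k}\rho_j$. By \eqref{Yk} and \eqref{dec}, Lemma~\ref{growth} applies with $\mu=\lambda$ until the error vanishes, after which nothing changes. Now use \eqref{dual} and \eqref{rec}.
\end{proof}

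\subsection{The error for general $B$}

The dependence on $B$ can be removed, at the price of a second exponential.

\begin{theorem}\label{up2}
There is a constant $K$, depending only on $\alpha$ and $\theta$, such that every $\theta$-greedy run satisfies
\[
\|E^k\|_F^2\le(Km^8)^{2^{r(A)}}\cdot\frac{\|Y\|_1^2}{k},\qquad k\ge1 .
\]
\end{theorem}

\begin{proof}
Let $\|Y\|_1=1$ and $r=r(A)$. The symbol $\lesssim$ hides factors that depend only on $\alpha$ and $\theta$. By linear convergence, $\Phi=\max\{1,\sup_k(k+1)\|E^k\|_F^2\}$ is finite. Put $\beta=\sqrt{m\Phi}\ge1$. We will bound $\beta$ by a smaller power of itself. From \eqref{dec} we get $\sum_{j\ge k}\tau_j^2\lesssim\Phi/(k+1)$. Averaging over the second half of an interval gives
\begin{equation}\label{mintau}
\min_{t\le j\le t+l}m\,\tau_j^2\lesssim\beta^2/(l+1)^2,\qquad t,l\ge0 .
\end{equation}

For $\nu=0,1,\dots$, let $P_\nu$ and $Q_\nu$ project onto the left and right singular subspaces of $B$ for the singular values in $(2^{-\nu-1},2^{-\nu}]$. Fix $\nu$ and write
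\[
a_k=\|E^kP_\nu\|_F^2,\qquad\rho_k'=\|R^k_{i_k,:}Q_\nu\|,\qquad b_k=1+\alpha\sum_{j<k}\rho_j'\ \ge\|Y^kQ_\nu\|_F .
\]
The matrices $E^kP_\nu$ are the errors of \eqref{step} with $P_\nu B$ in place of $B$. Hence $a_k-a_{k+1}\ge g\rho_k'^2$.

Let $\mu_i=2^{-\nu}\sigma_i(A)$ for $i\le r$, in decreasing order, and $\mu_{r+1}=0$. Split $E^kP_\nu$ into its parts along the first $i$ and along the remaining right singular vectors of $A$. The first part is controlled by the residual and the second by $b_k$:
\begin{equation}\label{split}
a_k\le4m\,\tau_k^2/\mu_i^2+\mu_{i+1}^2b_k^2 .
\end{equation}
We say that $k$ belongs to \emph{phase} $i$ if $2\mu_{i+1}^2<a_k/b_k^2\le2\mu_i^2$. The quotient $a_k/b_k^2$ is nonincreasing and at most $\mu_1^2$. So the $r$ phases are consecutive, possibly empty, intervals that cover all $k$ with $a_k>0$. In phase $i$, \eqref{split} gives
\begin{equation}\label{phase}
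a_k\le\min\{2\mu_i^2b_k^2,\ 8m\,\tau_k^2/\mu_i^2\}.
\end{equation}

Let phase $i$ begin at step $t$. Since $a_k$ is nonincreasing, \eqref{mintau} and \eqref{phase} show that
\[
a_{t+l}\lesssim\min\{\mu_i^2b_t^2,\ \beta^2\mu_i^{-2}(l+1)^{-2}\}
\]
within the phase. We cut the phase into blocks of $1,2,4,\dots$ steps and apply the Cauchy--Schwarz inequality on each block. The total increase of $b_k$ in the phase is then
\[
\lesssim\sum_{h\ge0}\min\Big\{2^{h/2}\mu_ib_t,\ \frac{\beta}{2^{h/2}\mu_i}\Big\}\lesssim\sqrt{b_t\beta}.
\]
Thus a phase takes $b$ to at most $b+K'\sqrt{b\beta}$, with $K'=K'(\alpha,\theta)$. By induction from $b_0=1$, the value after $i$ phases is at most $(1+K'i)^2\beta^{1-2^{-i}}$. For all $k$ and $\nu$, therefore,
\[
b_k\le\bar b:=(1+K'r)^2\beta^{1-2^{-r}} .
\]

We insert this in \eqref{phase} and sum over $\nu$. For each $i$ the numbers $\mu_i$ form a geometric sequence in $\nu$, so $\|E^k\|_F^2\lesssim r\sqrt m\,\bar b\,\tau_k$. Now \eqref{rec} gives $\Phi\lesssim r^2m\,\bar b^2$. As $r\le m$, this implies $\beta^2\lesssim m^8\beta^{2-2^{1-r}}$, and hence $\Phi\le\beta^2\le(Km^8)^{2^r}$.
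\end{proof}

\subsection{The residual}

The residual is the natural quantity to monitor, but it need not decrease. The next result bounds its growth factor, with no source condition.

\begin{theorem}\label{up3}
Let $M=54/\lambda$. Every $\theta$-greedy run satisfies $\tau_k\le M^{2d+1}\tau_j$ for all $j\le k$. Consequently,
\[
\tau_k^2\le\frac{M^{4d+2}}{g\theta}\cdot\frac{\|X_*\|_F^2}{k+1}.
\]
\end{theorem}

\begin{proof}
By scaling, suppose that $\tau_j=1$ and $\tau_k>M^{2d+1}$. For $s=0,\dots,2d+1$, let $k_s>j$ be the smallest index such that $\tau_l>M^s$ for all $l\in[k_s,k]$. Put $P_s=E^{k_s}$. One step multiplies $\tau$ by at most $1+\alpha<3$, so $M^s<\tau(P_s)\le3M^s$. The differences $D_s=P_s-P_{s-1}$ are therefore nonzero, and $\tau(D_s)\le4M^s$.

By \eqref{fejer}, the distance $\|E^l-Z\|_F$ is nonincreasing on $[k_s,k]$ whenever $\tau(Z)\le\lambda M^s/2=27M^{s-1}$. The choice $Z=P_{s-1}$ gives $\|P_t-P_{s-1}\|_F\le\|D_s\|_F$ for $t\ge s$. Hence $\|D_t\|_F\le2\|D_s\|_F$.

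Next, let $1\le s<t\le2d$ and take $Z=P_{t-1}\pm6M^{t-s-1}D_s$. Then $\tau(Z)\le27M^{t-1}$, so $\|P_{t+1}-Z\|_F\le\|P_t-Z\|_F$. This implies $\ip{D_{t+1}}{P_t-Z}\le0$ for both signs, and thus
\[
6M^{t-s-1}\,|\ip{D_{t+1}}{D_s}|\le\|D_{t+1}\|_F\|D_t\|_F\le2\,\|D_{t+1}\|_F\|D_s\|_F .
\]
After normalization, the Gram matrix of $D_1,D_3,\dots,D_{2d+1}$ has off-diagonal absolute row sums at most $\frac23(1-M^{-2})^{-1}<1$. This gives $d+1$ independent elements of $\calv$, a contradiction.

The second claim follows because $\min_{j\le k}\tau_j^2\le\|X_*\|_F^2/(g\theta(k+1))$ by \eqref{dec}.
\end{proof}

\section{Worst-case examples}\label{s4}

An example for $B=1$ extends to every $B$. Choose unit vectors with $B\psi=\varphi$ and $B^T\varphi=\psi$. If $C=b\,\psi^T$, then $X^k=x^k\varphi^T$, where $x^k$ is the corresponding run for $Ax=b$.

All three examples consist of \emph{pairs} of rows $h\pm u$. Here $h$ is short and $u$ is a coordinate vector that no other pair uses. Alternating between the two rows moves the error slowly along $h$.

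\subsection{Exponential slowdown for fixed $B$}\label{s41}

Fix $\gamma$ and $c$ with $1<\gamma<1+c<1+\lambda/2$. Let $u_0,\dots,u_N,v_1,\dots,v_N$ be the coordinate vectors of $\R^{2N+1}$, and put $v_0=0$. For small $\eps>0$, define
\[
h_j=\eps^jv_j-c\sum_{l=j+1}^N\eps^lv_l,\qquad j=0,\dots,N .
\]
The matrix $A$ has the $m=2N+2$ normalized rows $h_j\pm u_j$. It has full column rank, and $\|A\|\le2$ for small $\eps$. A step with $a=h_j\pm u_j$ changes the error $e$ to $e-\mu a$. We call $\mu=\alpha\ip ae/\|a\|^2$ the \emph{multiplier} of the step, and we write $\xi_l=\eps^{-l}\ip{v_l}{e}$.

The solution will be $-h_0$, a combination of the two rows of pair $0$. A greedy method prefers the pairs $1,2,\dots$ in turn, and each of them multiplies the remaining $\xi_l$ by about $1+c$. The parameter $\zeta$ in the next lemma is only needed in Section~\ref{s5}.

\begin{lemma}\label{kahan}
There are $\eps_0,K>0$, depending only on $\alpha,\theta,\gamma,c$, with the following property. Let $\eps\le\eps_0$, $N\ge1$, and $0\le\zeta\le\gamma^{N-1}$. For every $\theta$-greedy run with initial error $e^0=-h_0-\zeta\eps^Nv_N$, there are a step $T$ and a number $S\in[\gamma^{N-1},2^{N-1}]$ such that
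\begin{itemize}
\item[(a)] pair $N$ is not used before step $T$;
\item[(b)] at step $T$ we have $\xi_N=cS-\zeta$ and $\|e\|\le K\eps^NS$;
\item[(c)] from step $T$ on, the steps with pairs $0,\dots,N-1$ have $\sum|\mu|\le K\eps S$.
\end{itemize}
\end{lemma}

\begin{proof}
The constants in $\calo(\cdot)$ depend only on $\alpha,\theta,\gamma,c$. Let $z_j$ be the sum of the multipliers spent so far on pair $j$, with $z_0$ started at $1$. With $Z_l=z_0+\dots+z_{l-1}$,
\begin{equation}\label{xi}
\xi_l=cZ_l-z_l\quad(l<N),\qquad\xi_N=cZ_N-z_N-\zeta .
\end{equation}
Put $\eta_l=\eps^{2l}\xi_l$ and $G_l=\sum_{i\ge l}|\eta_i|$. Then $\ip{h_j}{e}=\eta_j-c\sum_{i>j}\eta_i$ for $j\ge1$. The largest unnormalized residual is
\[
\hat\tau=\max_j\big(|\ip{h_j}{e}|+|\ip{u_j}{e}|\big),
\]
and the selected row satisfies $|\ip ae|\ge(\sqrt\theta-\calo(\eps))\,\hat\tau$. Since $c<1$, we have $G_j\le\hat\tau+2G_{j+1}$.

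Let $f_l$ be the projection of $e$ onto the span of $u_0,\dots,u_{l-1},v_1,\dots,v_{l-1}$. For $\eps\le\frac14$ we obtain
\begin{equation}\label{fast}
\|f_l\|\le l\,\hat\tau+\sum_{j=1}^{l-1}\eps^{-j}2^{l-j}(\hat\tau+G_l)\le5\,\eps^{1-l}(\hat\tau+G_l).
\end{equation}

We show by induction that for $l=1,\dots,N$ there is a step $T_l$ such that:
\begin{quote}
no pair $j\ge l$ is used before $T_l$; the value $S_l$ of $Z_l$ at $T_l$ lies in $[\gamma^{l-1},2^{l-1}]$; and $\hat\tau\le\eps^{2l-1}S_l$ at $T_l$.
\end{quote}
For $l=1$ take $T_1=0$, where $S_1=1$ and $\hat\tau=\calo(\eps^2)$.

Given $T_l$, note that $\zeta\le2^{N-l}S_l$. By \eqref{xi} and \eqref{fast},
\begin{equation}\label{size}
\|e\|=\calo(\eps^lS_l)
\end{equation}
at step $T_l$, and hence at all later steps. If $l<N$, let $T_{l+1}\ge T_l$ be the first step with $\hat\tau\le\eps^{2l+1}S_l$; it exists because the run converges. Put $T_{N+1}=\infty$. We call a step in $[T_l,T_{l+1})$ \emph{old} if it uses a pair $j<l$. We claim that no pair $j>l$ is used in this interval, and that
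\begin{equation}\label{old}
\sum_{\text{old steps}}|\mu|=\calo(\eps S_l).
\end{equation}

Consider a step $k\in[T_l,T_{l+1}]$. Assume that no pair $j>l$ has been used before it, and that the old steps before it have $\sum|\mu|\le S_l$. Then $|Z_l|\le2S_l$, and $\xi_l=\calo(S_l)$ by \eqref{size}. For $l<N$ this gives $Z_{l+1}=(1+c)Z_l-\xi_l=\calo(S_l)$, and therefore
\begin{equation}\label{slow}
G_{l+1}=\calo(\eps^{2l+2}S_l).
\end{equation}
For $l=N$ we have $G_{l+1}=0$. If $k<T_{l+1}$, it follows that $G_{l+1}=\calo(\eps)\hat\tau$ and $G_l\le(1+\calo(\eps))\hat\tau$. The unused pairs $j>l$ have residuals at most $G_{l+1}$, so they are not selected at step $k$.

A step with pair $l$ leaves $f_l$ unchanged. For an old step, the coordinates outside $f_l$ contribute at most $cG_l$ to $\ip ae$. The new value $f_l'$ thus satisfies
\[
\|f_l\|^2-\|f_l'\|^2\ge|\mu|\big((2-\alpha)|\ip ae|-2cG_l\big)\ge(\lambda/2-c)\,|\mu|\,\hat\tau
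\]
for small $\eps$. By \eqref{fast}, $\|f_l\|\le15\,\eps^{1-l}\hat\tau$, and so
\[
|\mu|\le\frac{30\,\eps^{1-l}}{\lambda/2-c}\,\big(\|f_l\|-\|f_l'\|\big).
\]
These bounds telescope. By \eqref{size}, the old steps up to and including step $k$ have $\sum|\mu|=\calo(\eps S_l)$, which is at most $S_l$ for small $\eps$. The assumption therefore passes from $k$ to $k+1$, and the claim follows.

If $l<N$, then at step $T_{l+1}$ we have $|\eta_l|\le\hat\tau+G_{l+1}$, so $\xi_l=\calo(\eps S_l)$ by \eqref{slow}. Together with \eqref{old} this gives
\[
S_{l+1}=(1+c)Z_l-\xi_l=(1+c+\calo(\eps))\,S_l\in[\gamma S_l,\,2S_l],
\]
which completes the induction. The lemma holds with $T=T_N$ and $S=S_N$.
\end{proof}

\begin{theorem}\label{low1}
Let $1<\gamma<1+\lambda/2$. There are $c_1,K_1>0$, depending only on $\alpha,\theta,\gamma$, such that the following holds for every $B$, every even $m\ge4$, and every $k\ge K_1^m$. There are a matrix $A$ with $m$ unit rows and $\|A\|\le2$, and a matrix $Y$ with two nonzero rows and $\|Y\|_1\le2$, for which every $\theta$-greedy run has
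\[
\|E^k\|_F^2\ge c_1\gamma^m/k .
\]
\end{theorem}

\begin{proof}
We use Lemma~\ref{kahan} with $\zeta=0$, so that $x_*=-h_0=-\frac12(h_0+u_0)-\frac12(h_0-u_0)$. Let $c_2=\min\{1,(2-\alpha)c^2/(4\alpha K^2)\}$, and define $\eps$ by $k=c_2\eps^{-2N}$. With $K_1=1/\eps_0$ we have $\eps\le\eps_0$.

A step changes $\xi_N$ by at most $|\mu|$ and decreases $\|e\|^2$ by at least $(2-\alpha)\mu^2/\alpha$. By the Cauchy--Schwarz inequality, the $k$ steps after step $T$ change $\xi_N$ by at most
\[
\sqrt{k\alpha/(2-\alpha)}\ K\eps^NS\le cS/2 .
\]
Hence $\|e^k\|\ge\|e^{T+k}\|\ge\frac12c\,\eps^N\gamma^{N-1}$, that is, $k\|e^k\|^2\ge\frac14c^2c_2\,\gamma^{m-4}$.
\end{proof}

\subsection{Doubly exponential slowdown for general $B$}\label{s42}

In the previous example each pair amplifies the coefficients by less than a factor two. A larger factor would require rows that a greedy rule rejects. With several columns, however, the residual of one column can force these rows on another. The second column can then catch up with the first by repeated square roots, overtake it, and do the same to a third.

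\begin{theorem}\label{low2}
Let $L\ge17$, $m=4L+2$, $N=2^{L-16}$, and $\alpha\in(0,2)$. There are a matrix $A$ with $m$ unit rows, a diagonal matrix $B$ of order $N+2$ with $\|B\|=1$, a matrix $Y$ with $\|Y\|_1\le m$, and an index $k$, such that MWRBK with any tie-breaking has
\[
\|E^k\|_F^2\ge\frac{2-\alpha}{3\alpha}\cdot\frac{4^N}{k}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the construction.} Put $x_l=2^{-N/2^l}$ for $0\le l\le L$. Then $x_l^2=x_{l-1}$, and $x_l\ge\frac12$ for the $17$ indices $l\ge L-16$. With coordinate vectors $v_1,\dots,v_L,w_1,\dots,w_L$, define
\[
h_0=\frac{v_1}{x_1},\qquad h_l^\pm=v_l-\frac{v_{l+1}}{x_{l+1}}\pm w_l-\frac12\sum_{i\ne l}w_i,\qquad l=1,\dots,L,
\]
where the term with $v_{L+1}$ is omitted. Each of these $2L+1$ vectors $h$ gets its own further coordinate vector $u_h$. The rows $h\pm u_h$ form an $m\times(m-1)$ matrix $\bar A$ of full column rank.

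Let $D$ be diagonal, with entry $1$ at each $u_h$, entry $\eps^l$ at $v_l$, and entry $\eps^{L+1+l}$ at $w_l$. Put $A=\bar AD$. Here we multiply the column $u_h$ of $\bar A$ by a factor $1-\calo(\eps^2)$, so that the rows of $A$ have norm one. Let
\[
B=\operatorname{diag}(1,\sigma_0,\dots,\sigma_N),\qquad\sigma_j=\eps^{1+j(L+1)} .
\]
The entry $1$ only normalizes $B$; its column of $Y$ is zero and stays zero. We call the other columns \emph{channels} $0,\dots,N$.

In channel $0$, the matrix $Y$ has entry $1$ in both rows of each $h_l^+$ and entry $-1$ in both rows of each $h_l^-$. In channel $j\ge1$ it has entry $2^{j-1}x_0$ in both rows of $h_0$. All other entries vanish, so $\|Y\|_1\le m$.

We follow $\Xi^k=\bar A^TY^k$. Its channels are initially
\begin{equation}\label{init}
4(w_1+\dots+w_L)\quad(j=0),\qquad 2^jx_1v_1\quad(j\ge1),
\end{equation}
and we have $E^k=D\,\Xi^kB$ and $R^k=\bar A\,(DE^kB)$. The \emph{scale} of a position (coordinate, channel) is the product of the corresponding entries of $D$ and $B$. The positions $(u_h,j)$ have scale $\sigma_j$. The two positions $(v_l,j)$ and $(w_l,j-1)$ have scale $\eps^l\sigma_j$. There are no other coincidences.

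From now on $\eps\to0$. The symbols $\calo$ and $o$ may depend on $L$ and $\alpha$, but not on the run.

\smallskip
\emph{Step 2: stages.} For $s=\eps,\eps^2,\dots$, let $T(s)$ be the first $k$ with $\tau_k\le\eps^{-1/2}s^2$. Then $T(\eps)=0$. \emph{Stage} $s$ consists of the steps $T(s)\le k<T(\eps s)$, and in it $\tau_k>\eps^{3/2}s^2$. We call a position \emph{fast}, \emph{current}, or \emph{slow} if its scale is greater than, equal to, or less than $s$.

By Theorem~\ref{up1}, $\Xi^k=\calo(1)$ for all $k$. So the slow part of $E^k$ has norm $\calo(\eps s)$, and it contributes $\calo(\eps^2s^2)$ to the residual. During the stage this is $\calo(\sqrt\eps\,\tau_k)$. Since $\bar A^+=\calo(1)$, an entry of $E^k$ at scale $s'$ is $\calo(\tau_k/s')$. In particular,
\begin{equation}\label{Esize}
\|E^k\|_F=\calo(\tau_k/s+\eps s).
\end{equation}
It also follows that the fast part of $E^{T(s)}$ is $o(s)$, that the fast entries of $\Xi^{T(s)}$ are $o(1)$, and that the fast and current entries of $\Xi^{T(\eps s)}$ are $o(1)$.

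For every $k$ in the stage we have
\begin{equation}\label{path}
\sum_{k\le k'<T(\eps s)}\tau_{k'}=\calo\big(\|E^k\|_F/s+\sqrt\eps\,\big).
\end{equation}
Indeed, if $\tau_{k'}\ge\eps s^2$, then \eqref{dec} and \eqref{Esize} give $s\,\tau_{k'}=\calo(\|E^{k'}\|_F-\|E^{k'+1}\|_F)$, and these terms telescope. From the first step with $\tau_{k'}<\eps s^2$ on, we have $\sum\tau_{k'}^2=\calo(\eps^2s^2)$. Dividing by the lower bound $\eps^{3/2}s^2$ gives the second term.

We call a stage \emph{idle} if the current entries of $\Xi^{T(s)}$ are $o(1)$. Then $\|E^{T(s)}\|_F=o(s)$. By \eqref{path}, an idle stage changes $\Xi$ by $o(1)$.

\smallskip
\emph{Step 3: an active stage.} Let $s=\eps^l\sigma_j$ with $1\le l\le L$ and $1\le j\le N$. Suppose that $\Xi^{T(s)}$ has entry $\kappa+o(1)$ at $(w_l,j-1)$ and entry $z+o(1)$ at $(v_l,j)$, where $\kappa$ and $z$ do not depend on $\eps$ and
\begin{equation}\label{hyp}
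\kappa\ge2^{j+1},\qquad z=2^jx_l .
\end{equation}
We claim that, up to $o(1)$, the whole effect of the stage on $\Xi$ is to subtract
\begin{equation}\label{effect}
\kappa\,w_l\ \text{ from channel }j-1,\qquad z\Big(v_l-\frac{v_{l+1}}{x_{l+1}}-\frac12\sum_{i\ne l}w_i\Big)\ \text{ from channel }j .
\end{equation}

Let $\nu=\sqrt{\kappa^2+z^2}$. Let $W$ be the matrix of norm one with entries $\kappa/\nu$ and $z/\nu$ at the two current positions. Put $\omega_i=\bar A_{i,:}W$, so that $A_{i,:}WB=s\,\omega_i$. Let $J$ be the set of the four rows that belong to $h_l^\pm$. For $i\in J$, the row $\omega_i$ has entries $(\pm\kappa,z)/\nu$ in channels $j-1$ and $j$, so $\|\omega_i\|=1$. For $i\notin J$, \eqref{hyp} gives
\[
\|\omega_i\|^2\le(\kappa^2/4+z^2/x_l^2)/\nu^2\le\tfrac12 .
\]
Let $t_k=\ip{E^k}{W}$. The matrix $\frac14\sum_{i\in J}\bar A_{i,:}^T\omega_i$ differs from $W$ only at slow positions. Therefore $\frac14\sum_{i\in J}\ip{R^k_{i,:}}{\omega_i}=s\,t_k+\calo(\sqrt\eps\,\tau_k)$, and so
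\begin{equation}\label{cert}
s\,|t_k|\le(1+\calo(\sqrt\eps))\,\tau_k .
\end{equation}

Let $F^k$ be $E^k-t_kW$ with its slow entries set to zero. This is a fixed orthogonal projection of $E^k$, and $\|F^{T(s)}\|_F=o(s)$. Write $i=i_k$. We have $\|R^k_{i,:}\|=\tau_k$ and $\|R^k_{i,:}B^T\|\le\eps\tau_k$. Also $A_{i,:}F^kB=R^k_{i,:}-s\,t_k\omega_i+\calo(\sqrt\eps\,\tau_k)$. Using \eqref{cert} in the second line, we obtain
\begin{align*}
\alpha^{-1}\big(\|F^k\|_F^2-\|F^{k+1}\|_F^2\big)
&\ge2\ip{R^k_{i,:}}{R^k_{i,:}-s\,t_k\omega_i}-\calo(\sqrt\eps)\,\tau_k^2\\
&\ge\|R^k_{i,:}-s\,t_k\omega_i\|^2+(1-\|\omega_i\|^2)\,\tau_k^2-\calo(\sqrt\eps)\,\tau_k^2 .
\end{align*}
Define $\Delta_k=\|R^k_{i,:}-s\,t_k\omega_i\|$ if $i\in J$, and $\Delta_k=\tau_k$ otherwise. Over the stage $\sum\tau_k^2=\calo(s^2)$, so summing the last display gives $\sum\Delta_k^2=o(s^2)$.

Fix $\eta>0$. There are $\calo(\eta^{-2}s^{-2})$ steps in the stage before $\tau_k$ first drops to $\eta s^2$. By the Cauchy--Schwarz inequality they contribute $o(1)$ to $\sum\Delta_k$. The remaining steps contribute $\calo(\eta+\sqrt\eps)$, by \eqref{Esize}, \eqref{path}, and $\Delta_k\le3\tau_k$. Since $\eta$ is arbitrary, $\sum\Delta_k=o(1)$.

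By \eqref{Yk}, the stage therefore subtracts a multiple $\pi_i\omega_i$ from each row $i\in J$ of $Y$ and leaves the other rows unchanged, all up to $o(1)$. In channel $j-1$, the coordinates $u_{h_l^+}$, $u_{h_l^-}$, and $v_l$ are fast, so these entries of $\Xi$ change by $o(1)$. This forces the four numbers $\pi_i$ to agree up to $o(1)$. The entry at $(w_l,j-1)$ decreases by $\kappa+o(1)$, which gives $\pi_i=\nu/4+o(1)$. This proves \eqref{effect}.

\smallskip
\emph{Step 4: the whole run.} We go through the stages in order, starting from \eqref{init}. Their number does not depend on $\eps$. All entries of $\Xi$ at the coordinates $u_h$, and those at $(v_l,0)$, remain $o(1)$. The corresponding stages are thus idle.

Suppose that, before the stages of channel $j\ge1$, the limit of each entry $(w_l,j-1)$ is at least $2^{j+1}$. For $j=1$ this holds by \eqref{init}. Then \eqref{hyp} holds for $l=1$. By \eqref{effect}, stage $\eps^l\sigma_j$ creates the entry $2^jx_l/x_{l+1}=2^jx_{l+1}$ at $(v_{l+1},j)$, and it leaves the entries $(w_i,j-1)$ with $i\ne l$ alone. So \eqref{hyp} holds for $l=1,\dots,L$ in turn. After these $L$ stages, the entry at $(w_l,j)$ has the limit
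\[
2^{j-1}\sum_{1\le i\le L,\ i\ne l}x_i\ \ge\ 2^{j-1}\cdot16\cdot\tfrac12=2^{j+2}.
\]
This is the assumption for channel $j+1$.

Finally, let $s$ be the scale of $(w_1,N)$. The preceding stage has no current position and is idle. In stage $s$ only $(w_1,N)$ is current. At step $T(s)$ this entry of $\Xi$ is $\kappa+o(1)$ with $\kappa\ge2^{N+2}$, and $\|E^{T(s)}\|_F=s(\kappa+o(1))$. Let $k=\lfloor g/(9\alpha^2s^2)\rfloor$. The column $w_1$ of $\bar A$ has entries of modulus at most one. By \eqref{dec} and the Cauchy--Schwarz inequality, the next $k$ steps change the entry by at most
\[
\alpha\sqrt{k/g}\ \|E^{T(s)}\|_F\le\kappa/3+o(1).
\]
For small $\eps$ we conclude that $\|E^k\|_F\ge\|E^{T(s)+k}\|_F\ge s\kappa/2\ge2^{N+1}s$ and $k\ge g/(10\alpha^2s^2)$. The theorem follows.
\end{proof}

A run does not change when we append a unit row in a new column of $A$ and a zero row to $Y$. So the restrictions on $m$ in the two theorems are harmless, and with Theorems~\ref{up1} and \ref{up2} we arrive at our main result.

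\begin{corollary}\label{main}
Fix $\alpha\in(0,2)$ and let $m\to\infty$.
\begin{itemize}
\item[(a)] For GRBK, MWRBK, and RGRBK with fixed $\theta>0$, and for every fixed $B$, we have $\log\Gamma(m,B)=\Theta(m)$.
\item[(b)] For MWRBK, we have $\log\log\Gamma(m)=\Theta(m)$.
\end{itemize}
\end{corollary}

\begin{remark}
Let $f(y)=\frac12y^THy-b^Ty$ be bounded below, where $H=AA^T$ has unit diagonal. For $B=1$ and $\alpha=1$, the substitution $x=A^Ty$ turns MWRBK into the Gauss--Southwell method for $f$, with $f(y^k)-\min f=\frac12\|E^k\|_F^2$. Hence the best constant in
\[
f(y^k)-\min f\le\Gamma\,\|y^0-y_*\|^2/k,
\]
where $y_*$ is a nearest minimizer, is $2^{\Theta(m)}$ for the Gauss--Southwell rule. For randomized and cyclic coordinate descent it is polynomial in $m$.
\end{remark}

\begin{remark}
Theorem~\ref{low1} and Proposition~\ref{base} compare the methods on the same equation. RBK attains in $\calo(m\gamma^{-m}k)$ steps the accuracy of $k$ greedy steps. For $k=\lceil K_1^m\rceil$ this is $\calo(k^{1-\eta})$ with a fixed $\eta>0$, although $A$ has only $\calo(\log k)$ rows. A small tolerance is necessary for such a gap. Indeed, \eqref{logb} with $\chi_k\le1$ and \eqref{rec} show, as in \cite{DT}, that a greedy run reaches the error $t\,\|Y\|_1$ in $\calo(t^{-2-4/\lambda})$ steps, whatever $m$ is.
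\end{remark}

\subsection{Exponential growth of the residual}

The exponential factors in Theorem~\ref{up3} are also necessary.

\begin{theorem}\label{low3}
Let $\alpha=1$ and $0<\eps\le\frac1{20}$. For every $B$ and every even $m\ge4$, there is a consistent equation with $m$ unit rows on which MWRBK, with any tie-breaking, reaches a step $k$ with
\[
\tau_k\ge(2-12\eps)^{m/2}\,\tau_0,\qquad\tau_k^2\ge\frac\eps2\,(2-12\eps)^m\cdot\frac{\|X_*\|_F^2}{k}.
\]
\end{theorem}

\begin{proof}
Let $N=m/2$, $\eps_j=\eps^{N+1-j}$, and $h_j=\eps_j(v_j-v_{j+1})$ for $j=1,\dots,N$. The rows are $h_j\pm(1-\|h_j\|^2)^{1/2}u_j$, and the right-hand side is $Ax$ with $x=v_1/\eps_1$. Then $\|x_*\|\le1/\eps_1$. The two residuals of pair $j$ have the form $H_j\pm U_j$ with $H_j=\ip{h_j}{x-x^k}$. Initially $H_1=1$ and all other $H_j$ and $U_j$ vanish, so $\tau_0=1$.

A step with pair $j<N$ and residual $\rho$ adds $(\eps^2,-2\eps,1)\,\eps_j\eps_{j+1}\rho$ to $(H_{j-1},H_j,H_{j+1})$. It changes no other $H_i$, and no $U_i$ with $i\ne j$. After the step one residual of pair $j$ is zero, so the other equals $2H_j$.

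Suppose that pair $j<N$ is selected for the first time, with residual $H_j=G_j>0$, and that all later pairs are unused and have zero residual. The earlier pairs then have residuals at most $G_j$. As long as only pair $j$ is used, we have $H_j=G_j-2\eps H_{j+1}$. Pair $j$ is selected again only if $H_{j+1}\le2H_j$, so $H_{j+1}\le3G_j$ throughout. After each of these steps, the maximal residual of pair $j$ is thus
\[
2H_j\ge(2-12\eps)\,G_j\ge1.4\,G_j,
\]
while the earlier pairs stay below $(1+3\eps^2)G_j$. Each step increases $H_{j+1}$ by at least $\eps_j\eps_{j+1}G_j$. Hence pair $j+1$ is eventually selected, with residual $G_{j+1}\ge(2-12\eps)G_j$.

Let $k$ be the index that follows the first step with pair $N$. Then $\tau_k\ge2(1-2\eps^2)G_N\ge(2-12\eps)^N$. Pair $1$ raises $H_2$ from $0$ to at least $1$ in increments of at most $2\eps_1\eps_2$. Therefore $k\ge1/(2\eps_1\eps_2)\ge\frac\eps2\|x_*\|^2$.
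\end{proof}

\section{An application to restoration from noisy data}\label{s5}

Let $X_*$ satisfy \eqref{source}, and let the methods be run on data $C^\delta$ with
\[
\max_i\|C^\delta_{i,:}-A_{i,:}X_*B\|\le\delta,\qquad\delta>0 .
\]
The perturbed equation need not be consistent. Under this source condition, a good regularization method has a squared error of order $\|Y\|_1\delta$ \cite{EHN}. For fixed $d$ the greedy methods attain this order, but with an exponential constant. For color images, $d\le3m$.

\begin{theorem}\label{noise}
Let $\alpha\in(0,2)$ and $\theta\in(0,1]$.
\begin{itemize}
\item[(a)] After $k=\lfloor\sqrt m\,\|Y\|_1/(\alpha\delta)\rfloor$ steps, RBK has $\E\|X^k-X_*\|_F^2\le\frac{4}{2-\alpha}\sqrt m\,\|Y\|_1\delta$.
\item[(b)] Every $\theta$-greedy run reaches a first step $k$ with $\max_i\|R^k_{i,:}\|\le4\delta/\lambda$. At this step,
\[
\|X^k-X_*\|_F^2\le\tfrac6\lambda\,e^{42d/\lambda}\,\|Y\|_1\,\delta .
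\]
\item[(c)] Let $1<\gamma<1+\lambda/2$. For every $B$, every even $m\ge4$, and every sufficiently small $\delta$, there are $A$ with $m$ unit rows, $Y$ with $\|Y\|_1\le2$, and data $C^\delta$, such that every $\theta$-greedy run has
\[
\|X^k-X_*\|_F^2\ge\tfrac{\gamma-1}{48}\,\gamma^{m/2}\,\delta\qquad\text{for all }k\ge0 .
\]
\end{itemize}
\end{theorem}

\begin{proof}
(a) Compare the runs for noisy and exact data with the same indices. Let $w$ be the norm of the difference of their selected residual rows. As in \eqref{fejer}, one step increases the squared distance between the runs by at most $\alpha w(2\delta-(2-\alpha)w)\le\alpha^2\delta^2/g$. By Proposition~\ref{base},
\[
\E\|X^k-X_*\|_F^2\le\frac{2m\|Y\|_1^2}{g(k+1)}+\frac{2k\alpha^2\delta^2}{g},
\]
and we insert the value of $k$.

(b) We keep the notation $E^k=X_*-X^k$ and $\tau_k=\tau(E^k)$, while $R^k$ and $\rho_k$ refer to the noisy data. Then \eqref{Yk} remains valid. Let $\hat\tau_k=\max_i\|R^k_{i,:}\|$. Before the stopping index we have $\delta<\lambda\hat\tau_k/4$, so $\tau_k\le\frac32\hat\tau_k$ and
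\[
\|E^k\|_F^2-\|E^{k+1}\|_F^2\ge\alpha\rho_k\big((2-\alpha)\rho_k-2\delta\big)\ge\tfrac\lambda2\,\hat\tau_k\,\alpha\rho_k\ge\tfrac\lambda3\,\tau_k\,\alpha\rho_k .
\]
Each such decrease is at least a fixed multiple of $\delta^2$, so the run stops. Lemma~\ref{growth} with $\mu=\lambda/3$ gives $\|Y^k\|_1\le e^{42d/\lambda}\|Y\|_1$ at the stopping index. There $\tau_k\le4\delta/\lambda+\delta\le6\delta/\lambda$, and \eqref{dual} gives the bound.

(c) Take the matrix of Section~\ref{s41} and $x_*=-h_0$. Put $\zeta=\frac13c\,\gamma^{N-1}$, and define $\eps$ by $\delta=\zeta\eps^{2N}$. The data $Ax^\delta$ with $x^\delta=x_*-\zeta\eps^Nv_N$ have noise level at most $\delta$. Lemma~\ref{kahan} applies to $e^k=x^\delta-x^k$, and the true error is $e^k+\zeta\eps^Nv_N$.

For $k\le T$, monotonicity and part (b) of the lemma give $\|e^k\|\ge\eps^N(cS-\zeta)\ge2\zeta\eps^N$. The true error is then at least $\zeta\eps^N$.

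Now let $k\ge T$. A step with pair $N$ replaces $U=\ip{u_N}{e}$ by $(1-\alpha')U\mp\alpha'\ip{h_N}{e}$, where $\alpha'=\alpha/(1+\eps^{2N})$. We have $U=0$ at step $T$, and $\ip{h_N}{e}=\calo(\eps^{2N}S)$ from then on. Hence $U=\calo(\eps^{2N}S)$ throughout. Also, each step changes $\xi_N$ by at most $|\mu|\le2\|e\|=\calo(\eps S)$.

At step $T$ we have $\xi_N>0$. If $\xi_N$ ever becomes negative, then at the first such step the projection of $e$ onto the span of $u_N$ and $v_N$ has norm $\calo(\eps^{N+1}S)$. Steps with pair $N$ do not increase this norm. By part (c) of the lemma, all other steps together increase it by at most $K\eps^{N+1}S$. Thus $\xi_N\ge-\calo(\eps2^N)\ge-\zeta/2$ for all $k\ge T$, once $\delta$ is small enough.

In both cases the squared true error is at least $\frac14\zeta^2\eps^{2N}=\frac1{12}c\,\gamma^{m/2-2}\,\delta$. Since $c>\gamma-1$ and $\gamma<2$, the claim follows.
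\end{proof}

\section{Conclusions}\label{s6}

We have compared row selection rules for $AXB=C$ under a source condition instead of a bound on the condition number. Randomized and cyclic selection then have polynomial worst-case constants. The greedy rules with $\theta>0$ keep the order $1/k$, but their constant is exponential in the number of rows for every fixed $B$. For MWRBK with unrestricted $B$ it is doubly exponential. By Theorem~\ref{up1}, the latter effect requires $B$ to have exponentially large rank, so it cannot occur for color images.

These results do not contradict the good performance of greedy methods reported in \cite{WLQH}. Our matrices are strongly graded and are not convolutions. As with partial pivoting, the results show that an explanation of this performance must use the structure of the matrices met in practice, or the moderate accuracy that is required. It remains open whether the constant is polynomial for blurring matrices, what the exact bases of the exponentials are, and whether Theorem~\ref{low2} extends to GRBK.

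\end{document}
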